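# On the Limits of Neural Collapse in Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot transfer from pretrained classifiers is often explained by neural collapse on unseen classes, measured by the class-distance normalized variance (CDNV). We ask how far unseen classes can be collapsed by any feature map at all. For every distribution over classes, we determine the smallest expected clipped CDNV up to a logarithmic factor, in terms of a semidefinite analogue of the Laplacian spectrum. Both ends of this estimate are attained. For smooth families of classes we prove a lower bound with a sharp constant, and show that a map can approach it only by arranging the unseen class means in a regular simplex. For Gaussian classes we obtain the optimal CDNV in closed form, up to constants. Finally, we prove a converse to the known error bounds: if the classes cannot be collapsed, one-shot error $\epsilon$ requires $\Omega(\log(1/\epsilon))$ features.

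## 1 Introduction

A common way to learn from few labels is to train a classifier on many source classes, freeze its features, and fit a simple rule to new classes. This method competes well with algorithms built for few-shot learning (Tian et al., 2020).

Galanti, György and Hutter (2022a) explained its success through neural collapse, the tendency of the features of each training class to concentrate at their mean (Papyan et al., 2020). In their model, source and target classes come from one distribution over classes. They showed that a small CDNV on the source classes carries over to new classes, up to a generalization gap, and that a small CDNV gives a small few-shot error.

This explanation needs a feature map with a small CDNV on new classes to exist. For finitely many disjoint classes, such a map always exists. In a distribution over classes, however, one input may belong to many potential classes, and a single map must serve all of them. In most of the experiments of Galanti et al., the target CDNV stays well above the source CDNV. Such a difference could be a generalization gap, or a limit that no amount of data or capacity removes. We therefore ask: *how small can the CDNV of unseen classes be, over all feature maps, and what does this limit mean for transfer?*

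**Contributions.** We associate with each distribution over classes a number $\Gamma\in[0,1]$, defined by semidefinite programs. The best expected clipped CDNV lies between constant multiples of $\Gamma$ and $\Gamma\log(e/\Gamma)$, and neither bound can be improved. For smooth families, the expected CDNV is at least half the spectral gap of the class distribution in the Fisher metric. The constant is sharp, and near equality forces simplex geometry on unseen classes. We also show that every $p$-dimensional feature map has one-shot error at least $(\Gamma/40)^{2p+3}$. Thus, in bounded dimension, accurate one-shot transfer is possible exactly when collapse is possible. In higher dimension it can succeed even though no map collapses the new classes.

Sections 2 and 3 give the definitions. Section 4 states the general results, and Section 5 applies them to two models. All proofs are in the appendix.

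### 1.1 Other Related Work

Existing CDNV bounds concern a given feature map. Galanti et al. (2022b) bound the transfer error directly by the source CDNV, and note that the expected target CDNV can be large when this error is small. Luthra et al. (2026) give sharper error bounds through a directional CDNV, and exhibit representations for which it is small while the CDNV is large. Munn et al. (2024) bound the CDNV from above using a Poincaré inequality on the inputs. Hui et al. (2022) find that trained networks do not collapse on test data. Abrahao (2026) bounds within-category variance from below when the head must also predict finer labels. To our knowledge, the optimal CDNV of unseen classes over all maps has not been characterized, and no converse from few-shot error to collapse was known.

Minimizing the *ratio of the averages* of within-class and between-class variance is the classical maximal correlation problem (Rényi, 1959). The associated operator underlies spectral analyses of contrastive learning (HaoChen et al., 2021; Johnson et al., 2023). The expected CDNV is an *average of ratios* and behaves differently. For example, if the classes form two equally likely families on disjoint sets, the ratio of averages can be made zero, although half of all pairs of classes lie within one family.

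Our proofs borrow several ideas. Bounding eigenvalues with test functions adapted to a measure goes back to Hersch (1970) and Korevaar (1993). Locally scaled kernels appear in Zelnik-Manor and Perona (2004), averaged unit vectors in Chaudhuri (1996), and spreading constraints in Arora et al. (2009). The partition in Appendix D adapts geometric separator arguments (Miller et al., 1997; Har-Peled, 2011).

## 2 Problem Setup

A class is a distribution $P$ on a standard Borel space $\mathcal X$, and $\mathcal D$ is a distribution over classes. Throughout, $P,P',P''$ are independent draws from $\mathcal D$. Given these, $x,x'\sim P$ and $y\sim P'$ are independent. We write $\bar P$ for the marginal law of $x$.

A feature map is a measurable map $f$ from $\mathcal X$ to a separable real Hilbert space, with a finite second moment under almost every class. This covers every output dimension and every architecture. Our lower bounds hold for all such maps, so they also hold for maps learned from any source data.

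The two-class one-shot error of the nearest-mean rule, with ties counted as errors, is
$$\mathrm{Err}(f)=\Pr\big[\|f(x)-f(y)\|\le\|f(x)-f(x')\|\big].$$

**Notation.** We write $\mu_f(P)=\mathbb E_{x\sim P}f(x)$, $\mathrm{Var}_f(P)=\mathbb E_{x\sim P}\|f(x)-\mu_f(P)\|^2$ and $a\wedge b=\min(a,b)$. A ratio with denominator zero is $+\infty$. The relation $\asymp$ hides only universal constants.

## 3 Neural Collapse and Alignment

The CDNV of Galanti et al. (2022a) is
$$V_f(P,P')=\frac{\mathrm{Var}_f(P)+\mathrm{Var}_f(P')}{2\|\mu_f(P)-\mu_f(P')\|^2}.$$
We study its expectation and its clipped expectation,
$$\mathcal V(f)=\mathbb E\,V_f(P,P'),\qquad \mathcal V_1(f)=\mathbb E\,[1\wedge V_f(P,P')].$$
If $\mathcal D$ has no atoms, $\mathcal V(f)$ is the quantity bounded in their Proposition 2. In general they condition on $P\ne P'$, and their quantity is at least $\mathcal V_1(f)-\Pr[P=P']$. Clipping removes the influence of rare pairs with nearly equal means. The clipped quantity still controls the error, since $\mathrm{Err}(f)\le8\mathcal V_1(f)$ by Lemma 3.

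We compare these nonconvex objectives with a convex one. Call a feature map $g$ *$t$-spread* if
$$\|g(x)\|\le1\ \text{ for all }x,\qquad \mathbb E_{x\sim\bar P}\langle u,g(x)\rangle^2\le t\|u\|^2\ \text{ for all }u.$$
A $t$-spread map of unit norm must use at least $1/t$ directions. Define the *alignment profile* and its integral by
$$\Lambda(t)=\inf_{g\ t\text{-spread}}\big(1-\mathbb E\langle g(x),g(x')\rangle\big),\qquad \Gamma=\int_0^1\Lambda(t)\,dt.$$
The name follows Wang and Isola (2020). The profile is nonincreasing and takes values in $[0,1]$. In terms of the Gram kernel of $g$, each $\Lambda(t)$ is a semidefinite program: the objective is linear, and the constraints bound the diagonal and the operator norm.

The profile refines an ordinary spectrum. Let $L$ be the self-adjoint operator on $L^2(\bar P)$ with $\langle h,Lh\rangle=\mathbb E\,\mathrm{Var}_h(P)$. It is the normalized Laplacian of the graph that joins inputs from the same class. Let $N(\lambda)\in[1,\infty]$ be the rank of its spectral projection onto $[0,\lambda]$. If the spectrum below $1$ consists of eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$, padded with ones if necessary, then
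$$\int_0^1\frac{d\lambda}{N(\lambda)}=\sum_{k\ge1}\frac{\lambda_k}{k(k+1)}.$$

## 4 Limits of Collapse on Unseen Classes

We first treat arbitrary distributions over classes, then sharpen the lower bound for smooth families, and finally turn to the classification error.

### 4.1 Arbitrary Distributions over Classes

**Proposition 1.** *For every $\mathcal D$,*
$$\frac{\Gamma}{128}\le\inf_f\mathcal V_1(f)\le\inf_{f:\mathcal X\to\mathbb R^3}\mathcal V_1(f)\le560\left(\int_0^1\sqrt{\frac{\Lambda(t)}t}\,dt\right)^2\le2800\,\Gamma\log\frac e\Gamma,$$
*where the last expression is $0$ if $\Gamma=0$. Moreover,*
$$\Gamma\ge\frac12\int_0^1\frac{d\lambda}{N(\lambda)}.\tag{1}$$
*Equality holds in (1) if the classes are uniformly random translates of a fixed density on a torus.*

Thus unseen classes can be collapsed if and only if $\Gamma$ is small, and three features then suffice. No separation of the class means is assumed. If $\Lambda(t)=O(\Gamma t^{-\beta})$ for a fixed $\beta<1$, the upper and lower bounds agree up to a constant.

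The proposition also constrains the source classes. Whenever a generalization bound controls the target CDNV by the source CDNV plus a small term, the source CDNV inherits the lower bound, up to that term.

The logarithmic gap cannot be closed.

**Proposition 2.** *Let $0<\epsilon\le1/2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal D_A$ consist of uniformly random translates of the wrapped Gaussian $\mathcal N(0,\epsilon\,\mathrm{Id})$ on $\mathbb T^2$. Let $\mathcal D_B$ consist of uniformly random translates of the wrapped Cauchy distribution of scale $\epsilon$ on $\mathbb T$. Their eigenvalues and their profiles agree up to universal constants, and both have $\Gamma\asymp\epsilon\log(1/\epsilon)$. However,*
$$\inf_f\mathcal V_1(f)\asymp\epsilon\log(1/\epsilon)\ \text{ under }\mathcal D_A,\qquad\inf_f\mathcal V_1(f)\asymp\epsilon\log^2(1/\epsilon)\ \text{ under }\mathcal D_B.$$

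### 4.2 Smooth Families and the Simplex

Suppose the classes $P_\theta$ are indexed by an open set $\Theta\subset\mathbb R^r$. Assume that $\theta$ has a positive continuous density and that the Fisher information $J(\theta)$ is continuous and positive definite. Call $f$ *regular* if $\theta\mapsto\mu_f(P_\theta)$ is continuously differentiable and its derivative is the covariance of $f$ with the score. This is the usual condition for the Cramér–Rao inequality. In a natural exponential family, every feature map is regular.

On weakly differentiable functions of $\theta$, consider the closed quadratic form
$$\mathcal E_J(h)=\mathbb E_\theta\big[\nabla h(\theta)^\top J(\theta)^{-1}\nabla h(\theta)\big].$$
Let $N_J$ be the spectral counting function of its operator. Let $\gamma$ be its spectral gap, that is, the largest constant such that $\mathcal E_J(h)\ge\gamma\,\mathrm{Var}(h(\theta))$ for all square-integrable $h$.

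**Proposition 3.** *Every regular feature map satisfies*
$$\mathcal V(f)\ge\frac1{64}\int_0^\infty\frac{d\lambda}{N_J(\lambda)}.\tag{2}$$
*If $\mathcal V(f)<\infty$, let $\varphi$ be the angle at $\mu_f(P)$ in the triangle $\mu_f(P),\mu_f(P'),\mu_f(P'')$. Then*
$$\mathcal V(f)\ge\frac\gamma2\left(1+\frac1{14}\,\mathbb E\Big(\varphi-\frac\pi3\Big)^2\right).\tag{3}$$

Section 5.1 shows that the constant in $\mathcal V(f)\ge\gamma/2$ is sharp. The second term in (3) links two aspects of neural collapse. If $\gamma>0$ and $\mathcal V(f)\le(1+\delta)\gamma/2$, then $\mathbb E(\varphi-\pi/3)^2\le14\delta$. For small $\delta$, almost all triangles of new class means are nearly equilateral, so any fixed number of new means is likely to be close to a regular simplex. The geometry that Papyan et al. (2020) observed on training classes is therefore forced on unseen classes as their CDNV approaches $\gamma/2$.

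### 4.3 Collapse and Classification Error

A small CDNV implies a small error. The next result goes in the opposite direction.

**Proposition 4.** *For every $\mathcal D$ and every measurable $f:\mathcal X\to\mathbb R^p$,*
$$\mathrm{Err}(f)\ge(\Gamma/40)^{2p+3}.$$

An accurate low-dimensional map need not collapse the classes itself, but by Propositions 1 and 4 it certifies that some other map does. For a sequence of distributions over classes, the following are therefore equivalent:

1. $\Gamma\to0$.
2. Some feature maps satisfy $\mathcal V_1(f)\to0$.
3. Some three-dimensional feature maps satisfy $\mathrm{Err}(f)\to0$.
4. Some feature maps, of possibly varying dimension $p$, satisfy $\mathrm{Err}(f)^{1/p}\to0$.

If $\Gamma$ stays bounded away from zero, error $\epsilon$ requires $\Omega(\log(1/\epsilon))$ features. Section 5.2 shows that this many can suffice.

## 5 Examples

### 5.1 Gaussian Classes

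Let $P_\theta=\mathcal N(\theta,\Sigma_W)$ and $\theta\sim\mathcal N(0,\Sigma_B)$ in $\mathbb R^d$, with both matrices positive definite. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma_W^{-1}\Sigma_B$.

**Proposition 5.** *(a) If $d\le2$, then $\mathcal V(f)=\infty$ for every $f$.*

*(b) If $d\ge3$, then*
$$\inf_f\mathcal V(f)\asymp\frac{1+\log(s_2/s_3)}{\sqrt{s_1s_2}},$$
*and the first three linear discriminant coordinates attain this order.*

*(c) If $d\ge3$ and all $s_i$ equal $s$, then*
$$\frac1{2s}\le\inf_f\mathcal V(f)\le\frac1{2s}\cdot\frac d{d-2}.$$

No nonlinear map improves on linear discriminant analysis by more than a constant factor. In case (c), the factor is at most $d/(d-2)$. Additional informative coordinates make these classes easier to tell apart, but have almost no effect on how far they can be collapsed.

### 5.2 Transfer Without Collapse

Let $\mathcal X=\{\pm1\}^d$. To draw a class, select each attribute independently with probability $1/2$ and assign it a uniform sign. The class is uniform on the inputs that have the assigned values.

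**Proposition 6.** *(a) With probability at least $1-l^2(7/8)^d$ over $l$ source classes, some feature map is constant on each of them and sends them to the vertices of a regular simplex.*

*(b) Every feature map has $\mathcal V_1(f)\ge1/512$.*

*(c) For $1\le p\le d$,*
$$160^{-(2p+3)}\le\inf_{f:\mathcal X\to\mathbb R^p}\mathrm{Err}(f)\le e^{-p/32}.$$

Here exponentially many source classes can be collapsed exactly, including their unseen samples. New classes can be learned from one example with exponentially small error. Yet their CDNV stays bounded away from zero for every representation.

## 6 Conclusions

The distribution over classes limits how far neural collapse can extend to new classes. We determined this limit up to a logarithmic factor in general, and up to constants for Gaussian classes. It vanishes exactly when one-shot error can vanish in bounded feature dimension. Our upper bounds establish that suitable feature maps exist; they do not show that training finds them. Apart from the factor $1/2$ in (3), we have not optimized the constants.

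## References

- B. Abrahao. Neural collapse is forbidden: information floors in language models. arXiv:2607.09487, 2026.
- S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
- P. Chaudhuri. On a geometric notion of quantiles for multivariate data. *JASA*, 1996.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *PNAS*, 1949.
- T. Galanti, A. György and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022a. arXiv:2112.15121.
- T. Galanti, A. György and M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532, 2022b.
- J. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- S. Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103, 2011.
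- J. Hersch. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*, 1970.
- L. Hui, M. Belkin and P. Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384, 2022.
- D. Johnson, A. El Hanchi and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- N. Korevaar. Upper bounds for eigenvalues of conformal metrics. *J. Differential Geom.*, 1993.
- A. Luthra, Y. Salunkhe and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
- G. Miller, S.-H. Teng, W. Thurston and S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.
- M. Munn, B. Dherin and J. Gonzalvo. The impact of geometric complexity on neural collapse in transfer learning. arXiv:2405.15706, 2024.
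- V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- A. Rényi. On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, 1959.
- Y. Tian, Y. Wang, D. Krishnan, J. Tenenbaum and P. Isola. Rethinking few-shot image classification: a good embedding is all you need? *ECCV*, 2020.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- L. Zelnik-Manor and P. Perona. Self-tuning spectral clustering. *NeurIPS*, 2004.

## A Proof of Proposition 1

We use Schur's test in the following form. Suppose $\Phi$ is bounded, $\langle\Phi(a),\Phi(b)\rangle\ge0$, and $\int\langle\Phi(a),\Phi(b)\rangle\,d\nu(b)\le t$ for all $a$. Then $\int\langle u,\Phi\rangle^2d\nu\le t\|u\|^2$ for all $u$. Indeed, $2h(a)h(b)\le h(a)^2+h(b)^2$ gives $\|\int h\Phi\,d\nu\|^2\le t\int h^2d\nu$, and the adjoint map has the same norm.

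The first lemma turns an arbitrary representation into spread ones, at a cost independent of its dimension.

**Lemma 1.** *Let $\nu$ be a Borel probability measure on a separable Hilbert space $H$. For each $t\in(0,1)$ there are a 1-Lipschitz function $r_t:H\to[0,\infty)$ and a measurable map $\Phi_t$ from $H$ to a separable Hilbert space with the following properties.*

*(a) $\|\Phi_t(a)\|=\mathbb I[r_t(a)>0]$, and $\int\langle u,\Phi_t\rangle^2d\nu\le t\|u\|^2$ for all $u$.*

*(b) $1-\langle\Phi_t(a),\Phi_t(b)\rangle\le1\wedge\big(8\|a-b\|^2/r_t(a)^2\big)$ for all $a,b$.*

*(c) For fixed $a$ and uniform $t$, the variable $r_t(a)$ has the law of $\xi\|a-z\|$. Here $z\sim\nu$, and $\xi$ is independent of $z$ with density $4s^3$ on $[0,1]$, so that $\mathbb E\xi^{-2}=2$.*

*Proof.* For $r>0$ put
$$M_a(r)=\Pr[\xi\|a-z\|\le r]=\int\Big(1\wedge\frac r{\|a-z\|}\Big)^4d\nu(z),$$
and let $r_t(a)=\inf\{r>0:M_a(r)\ge t\}$. This is a quantile function, which proves (c). By continuity, $M_a(r_t(a))=t$ whenever $r_t(a)>0$.

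If $\delta=\|a-b\|$, then
$$1\wedge\frac{r+\delta}{\|b-z\|}\ge1\wedge\frac{r+\delta}{\|a-z\|+\delta}\ge1\wedge\frac r{\|a-z\|}.$$
Hence $M_b(r+\delta)\ge M_a(r)$, and $r_t$ is 1-Lipschitz.

On the open set $\{r_t>0\}$ define
$$K(a,b)=\frac{2r_t(a)r_t(b)}{\|a-b\|^2+r_t(a)^2+r_t(b)^2}.$$
This kernel is positive semidefinite, because the Gaussian kernel is and
$$K(a,b)=2\int_0^\infty r_t(a)e^{-sr_t(a)^2}\,r_t(b)e^{-sr_t(b)^2}\,e^{-s\|a-b\|^2}ds.$$
So $K^4$ is a continuous positive semidefinite kernel with diagonal $1$. Let $\Phi_t$ be its canonical feature map, extended by zero to $\{r_t=0\}$.

The arithmetic–geometric mean inequality gives $K(a,b)\le1\wedge(r_t(a)/\|a-b\|)$. Thus the row integrals of $K^4$ are at most $M_a(r_t(a))=t$, and Schur's test proves (a). If both radii are positive, then
$$1-K(a,b)=\frac{\|a-b\|^2+(r_t(a)-r_t(b))^2}{\|a-b\|^2+r_t(a)^2+r_t(b)^2}\le\frac{2\|a-b\|^2}{r_t(a)^2},$$
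and (b) follows from $1-K^4\le4(1-K)$. If either radius is zero, then $r_t(a)\le\|a-b\|$ and both sides of (b) equal $1$. ∎

The second lemma is a form of the variational principle of Fan (1949).

**Lemma 2.** *Let $Q$ be a probability measure. Let $\mathcal E$ be the quadratic form of a nonnegative self-adjoint operator on $L^2(Q)$, with counting function $N$. Suppose $g$ has coordinates $g_i$, that $m=\mathbb E_Q\|g\|^2<\infty$, and that $\mathbb E_Q\langle u,g\rangle^2\le t\|u\|^2$ for all $u$. Then*
$$\sum_i\mathcal E(g_i)\ge\int_0^\infty(m-tN(\lambda))_+\,d\lambda.$$

*Proof.* For a unit vector $h\in L^2(Q)$, Cauchy–Schwarz gives
$$\sum_i\langle g_i,h\rangle^2=\sup_{\|u\|=1}\big(\mathbb E_Q[h\langle u,g\rangle]\big)^2\le t.$$
If $\Pi_\lambda$ is the spectral projection onto $[0,\lambda]$, it follows that $\sum_i\|\Pi_\lambda g_i\|^2\le m\wedge tN(\lambda)$. Now use $\mathcal E(g_i)=\int_0^\infty(\|g_i\|^2-\|\Pi_\lambda g_i\|^2)\,d\lambda$. ∎

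From here on, write $\mu,v$ and $\mu',v'$ for the feature means and variances of $P$ and $P'$, and put $\alpha=\|\mu-\mu'\|$.

**Lemma 3.** *For every feature map,*
$$\mathrm{Err}(f)\le R(f):=\mathbb E\left[1\wedge\frac{\|f(x)-f(x')\|^2}{\|f(x)-f(y)\|^2}\right]\le8\mathcal V_1(f).$$

*Proof.* The first inequality is immediate. For $A,B,Z\ge0$ with $B+Z\ge\alpha>0$, we have
$$1\wedge\frac{A^2}{B^2}\le\Big(\frac{A+Z}{B+Z}\Big)^2\le\frac{2A^2+2Z^2}{\alpha^2}.\tag{4}$$
Take $A=\|f(x)-f(x')\|$, $B=\|f(x)-f(y)\|$ and $Z=\|(f(x)-\mu)-(f(y)-\mu')\|$. Given $P,P'$, we have $\mathbb EA^2=2v$ and $\mathbb EZ^2=v+v'$. Hence
$$R(f)\le\mathbb E\Big[1\wedge\frac{6v+2v'}{\alpha^2}\Big]\le\mathbb E\Big[1\wedge\frac{4(v+v')}{\alpha^2}\Big]\le8\mathcal V_1(f).$$
The middle step uses concavity and the symmetry between $P$ and $P'$. ∎

**Lower bound.** Apply Lemma 1 to the law $\nu$ of $f(y)$. The map $\Phi_t\circ f$ is $t$-spread. Since $y$ is independent of $(x,x')$, parts (b) and (c) give
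$$\Gamma\le\mathbb E\left[1\wedge\frac{8\|f(x)-f(x')\|^2}{\xi^2\|f(x)-f(y)\|^2}\right]\le8\,\mathbb E[\xi^{-2}]\,R(f)\le128\,\mathcal V_1(f).$$

**Upper bound.** Fix $\eta>0$. For $j\ge1$ put
$$t_j=2^{-j}/8,\qquad a_j=\Lambda(t_j)+\eta,\qquad w_j=\sqrt{t_j/a_j},\qquad S=\sum_j\sqrt{t_ja_j}.$$
Note that $\mathbb E\langle g(x),g(x')\rangle=\mathbb E\|\mu_g(P)\|^2$. We can therefore choose $t_j$-spread maps $g_j$ such that $\ell_j(P)=1-\|\mu_{g_j}(P)\|^2$ has expectation at most $a_j$. The $w_j$ are summable, so $f=\bigoplus_j\sqrt{w_j}\,g_j$ is a bounded feature map. It satisfies
$$v\le W(P):=\sum_jw_j\ell_j(P),\qquad\mathbb EW\le S.$$

Fix $P$, and let $q$ be the quantile function of $\alpha^2$ over the choice of $P'$. We claim that
$$1\wedge\frac v{2q(s)}\le\frac{4W(P)}{w_j}\qquad\text{for }2^{-j}<s<2^{1-j}.\tag{5}$$
If $\ell_j(P)>1/2$, the right side exceeds $1$. Otherwise $\|\mu_{g_j}(P)\|\ge1/\sqrt2$, and we let $u$ be the unit vector in the direction of $\mu_{g_j}(P)$. The event $\alpha^2<w_j/8$ implies $\langle u,\mu_{g_j}(P')\rangle>1/\sqrt8$. By Jensen's and Markov's inequalities, its probability is at most $8t_j=2^{-j}$. Thus $q(s)\ge w_j/8$ for $s>2^{-j}$, which proves (5).

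The interval in (5) has length $8t_j$. Summing over $j$ gives
$$\mathbb E_{P'}\Big[1\wedge\frac v{2\alpha^2}\Big]\le32\,W(P)\sum_j\frac{t_j}{w_j}=32\,W(P)S.$$
The same bound holds for the term containing $v'$, so $\mathcal V_1(f)\le64S^2$. Since $\Lambda$ is nonincreasing,
$$\int_{t_j/2}^{t_j}\sqrt{\Lambda(t)/t}\,dt\ge(2-\sqrt2)\sqrt{t_j\Lambda(t_j)}.$$
Letting $\eta\to0$ yields
$$\inf_f\mathcal V_1(f)\le\frac{64}{(2-\sqrt2)^2}\left(\int_0^1\sqrt{\Lambda(t)/t}\,dt\right)^2.$$

**Reduction to three features.** If we keep only the first $n$ coordinates of $f$, the clipped CDNV converges to $\mathcal V_1(f)$ by dominated convergence. So assume $f$ takes values in $\mathbb R^n$, and let $G$ be a standard Gaussian $3\times n$ matrix. For $w\ne0$, write $u=\beta w+u^\perp$ with $u^\perp\perp w$. Since $Gu^\perp$ is independent of $Gw$ and $\mathbb E[1/\chi_3^2]=1$,
$$\mathbb E\frac{\|Gu\|^2}{\|Gw\|^2}=\beta^2+\frac{3\|u^\perp\|^2}{\|w\|^2}\le\frac{3\|u\|^2}{\|w\|^2}.$$
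Thus $\mathbb E_GV_{Gf}(P,P')\le3V_f(P,P')$, and some $G$ has $\mathcal V_1(Gf)\le3\mathcal V_1(f)$. The constant in the proposition follows from $192/(2-\sqrt2)^2<560$.

For the last inequality in the chain, assume $\Gamma>0$ and split the integral at $\Gamma$. Use $\Lambda\le1$ on the first part and Cauchy–Schwarz on the second:
$$\int_0^1\sqrt{\Lambda(t)/t}\,dt\le2\sqrt\Gamma+\sqrt{\Gamma\log(1/\Gamma)}\le\sqrt{5\Gamma\log(e/\Gamma)}.$$

**The spectral bound.** Let $g$ be $t$-spread, and put $m=\mathbb E\|g(x)\|^2\le1$. By Lemma 2,
$$1-\mathbb E\langle g(x),g(x')\rangle=1-m+\sum_i\langle g_i,Lg_i\rangle\ge\int_0^1(1-tN(\lambda))_+\,d\lambda.\tag{6}$$
Since $\int_0^1(1-tN)_+\,dt=1/(2N)$ for $N\ge1$, this proves (1).

Now let $P_\theta$ be the law of $\theta+\zeta$ on a torus, where $\theta$ is uniform and $\zeta$ has a density. The characters $\chi$ diagonalize $L$, with eigenvalues $1-|\mathbb E\chi(\zeta)|^2$. These accumulate only at $1$. Take the characters $\chi_k$ with the $\lceil1/t\rceil$ smallest eigenvalues, in increasing order. Give weight $\kappa_k=t$ to the first $\lfloor1/t\rfloor$, and any remaining weight to the next, so that $\sum_k\kappa_k=1$.

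The map $g=(\sqrt{\kappa_k}\chi_k)_k$, viewed as a real vector, is $t$-spread. It attains equality in (6), because $\sum_{k:\lambda_k>\lambda}\kappa_k=(1-tN(\lambda))_+$. Therefore
$$\Lambda(t)=\sum_k\kappa_k\lambda_k,\tag{7}$$
and (1) is an equality. ∎

## B Proof of Proposition 2

The eigenvalues are $1-e^{-\epsilon\|n\|^2}$ for $n\in\mathbb Z^2$ under $\mathcal D_A$, and $1-e^{-2\epsilon|n|}$ for $n\in\mathbb Z$ under $\mathcal D_B$. In both cases $\lambda_k\asymp1\wedge\epsilon k$. The profiles are comparable by (7), and equality in (1) gives $\Gamma\asymp\epsilon\log(1/\epsilon)$. Proposition 1 now gives the lower bound for $\mathcal D_A$ and the upper bound for $\mathcal D_B$.

Under $\mathcal D_A$, take $f(x)=(e^{ix_1},e^{ix_2})$. Then $\mu_f(P_\theta)=e^{-\epsilon/2}f(\theta)$ and $v\le2\epsilon$, so $V_f(P_\theta,P_{\theta'})=O(\epsilon/\mathrm{dist}(\theta,\theta')^2)$. Integrating in polar coordinates gives $\mathcal V_1(f)=O(\epsilon\log(1/\epsilon))$.

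Under $\mathcal D_B$, let $f$ be arbitrary. Each class has a positive density $\rho$ with respect to the uniform law $\bar P$. If some class has $v=0$, then $f$ is constant almost everywhere and $\mathcal V_1(f)=1$. Otherwise fix $P=P_\theta$ and put $U(y)=\|f(y)-\mu\|^2/v$. Since $\int\rho U\,d\bar P=1$, Cauchy–Schwarz gives
$$\Big(\int\sqrt\rho\,d\bar P\Big)^2\le\int\rho\max(1,U)\,d\bar P\int(1\wedge U^{-1})\,d\bar P\le2\int(1\wedge U^{-1})\,d\bar P.$$
Apply (4) with $A=\sqrt v$, $B=\|f(y)-\mu\|$ and $Z=\|f(y)-\mu'\|$. This shows that the right side has expectation at most $8\mathcal V_1(f)$ over $P$.

At distance $s\in[\epsilon,1]$ from $\theta$, we have $\rho\ge2\epsilon/(\epsilon^2+s^2)\ge\epsilon/s^2$. Thus $\int\sqrt\rho\,d\bar P\ge\sqrt\epsilon\log(1/\epsilon)/\pi$, and
$$\mathcal V_1(f)\ge\frac{\epsilon\log^2(1/\epsilon)}{8\pi^2}.\qquad∎$$

## C Proof of Proposition 3

We may assume $\mathcal V(f)<\infty$. Put $F(\theta)=\mu_f(P_\theta)$ and $v_\theta=\mathrm{Var}_f(P_\theta)$. The law $\nu$ of $F(\theta)$ has no atoms, and by symmetry
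$$\mathcal V(f)=\mathbb E_{\theta,\,z\sim\nu}\frac{v_\theta}{\|F(\theta)-z\|^2}.$$
The Cramér–Rao inequality, summed over coordinates, states that $\|DF(\theta)J(\theta)^{-1/2}\|_{\mathrm{HS}}^2\le v_\theta$.

Let $\Psi$ be a bounded, locally Lipschitz map on the feature space, with pointwise Lipschitz constant at most $c(a)$ at $a$. Then
$$\sum_i\mathcal E_J(\Psi_i\circ F)\le\mathbb E\big[c(F(\theta))^2v_\theta\big].\tag{8}$$
To see this, keep finitely many coordinates of $\Psi\circ F$. The resulting map is differentiable almost everywhere. In each direction, its derivative has norm at most $c(F(\theta))$ times that of $F$. Sum the squares over the columns of $J^{-1/2}$, and then let the number of coordinates grow.

**Proof of (2).** Apply Lemma 1 to $\nu$. Since $\nu$ has no atoms, $r_t>0$ everywhere. So $\Phi_t$ has unit norm, and $\|\Phi_t(a)-\Phi_t(b)\|\le4\|a-b\|/r_t(a)$. Lemma 2 and (8) give
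$$\int_0^\infty(1-tN_J(\lambda))_+\,d\lambda\le16\,\mathbb E\frac{v_\theta}{r_t(F(\theta))^2}.$$
Integrate over $t\in(0,1)$. The left side becomes $\frac12\int_0^\infty d\lambda/N_J(\lambda)$. By Lemma 1(c), the right side becomes $32\mathcal V(f)$.

**Proof of (3).** Fix $z$ and $\eta>0$, and take $\Psi(a)=(a-z)/\sqrt{\|a-z\|^2+\eta}$. Its derivative has norm at most $1/\|a-z\|$. Apply the definition of $\gamma$ to each coordinate, use (8), and let $\eta\to0$:
$$\gamma\left(1-\Big\|\mathbb E\frac{F(\theta)-z}{\|F(\theta)-z\|}\Big\|^2\right)\le\mathbb E\frac{v_\theta}{\|F(\theta)-z\|^2}.$$
The squared norm is the expected cosine of the angle at $z$ between two independent class means. Averaging over $z\sim\nu$ gives
$$\mathcal V(f)\ge\gamma(1-\mathbb E\cos\varphi).$$

Let $u_{12},u_{23},u_{31}$ be the unit vectors along the cyclically oriented sides of the random triangle, and let $w$ be their sum. If the angles are $\varphi_1=\varphi,\varphi_2,\varphi_3$, then $\|w\|^2=3-2\sum_i\cos\varphi_i$. The three angles have the same law, so
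$$1-\mathbb E\cos\varphi=\frac12+\frac16\mathbb E\|w\|^2.$$
Finally, $\|u_{31}+u_{12}\|=2\sin(\varphi/2)$. The triangle inequality and the concavity of $\sin(\varphi/2)$ on $[0,\pi]$ give
$$\|w\|\ge|2\sin(\varphi/2)-1|\ge\frac3{2\pi}\Big|\varphi-\frac\pi3\Big|.$$
Since $3/(4\pi^2)>1/14$, this proves (3). ∎

## D Proof of Proposition 4

Assume $\Gamma>0$. Put $\tau=\Gamma/10$ and $T=\lceil\tau^{-2}\rceil$, and let $\nu$ be the law of $f(x)$. We use $f$ to build a spread map whose alignment is good unless $f$ makes one-shot errors.

**The partition.** Start with $\Omega_1=\mathbb R^p$. While $\nu(\Omega_i)>\tau$, let $\rho_i$ be the infimum of the radii of closed balls $B$ with $\nu(B\cap\Omega_i)\ge\tau$.

If $\rho_i=0$, then $\Pr[\|f(x)-f(y)\|\le r]\ge\tau^2$ for every $r>0$. Hence $\mathrm{Err}(f)\ge\Pr[f(x)=f(y)]\ge\tau^2$, and we are done.

Otherwise put $r_i=2\rho_i/3$ and $h_i=r_i/T$. Every ball of radius $r_i$ contains less than $\tau$ of the mass in $\Omega_i$, while some ball $B(z_i,2r_i)$ contains at least $\tau$. Divide the region between radii $2r_i$ and $3r_i$ around $z_i$ into $T$ shells of width $h_i$. One of them, $\{a:R_i-h_i<\|a-z_i\|\le R_i\}$, has mass at most $1/T\le\tau^2$. Set
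$$C_i=\Omega_i\cap B(z_i,R_i),\qquad\Omega_{i+1}=\Omega_i\setminus C_i.$$
Each cell $C_i$ has mass at least $\tau$, so there are at most $1/\tau$ cells. The chosen shells have total mass at most $\tau$, and so does the set left at the end. Write $i(a)$ for the index of the cell containing $a$, with $i(a)=\infty$ on the leftover set.

**A spread map.** Define $K(a,b)=\tau^{\|a-b\|^2/r_i^2}$ if $a,b\in C_i$, and $K(a,b)=0$ if they share no cell. This kernel is positive semidefinite, since it is Gaussian on each cell. For $a\in C_i$, the points within distance $r_i$ contribute at most $\tau$ to $\int K(a,b)\,d\nu(b)$, and so do the remaining points. By Schur's test, the feature map of $K$ composed with $f$ is $2\tau$-spread.

Let $a=f(x)$ and $b=f(x')$. By symmetry,
$$\Lambda(2\tau)\le\mathbb E[1-K(a,b)]\le2\,\mathbb E\big[(1-K(a,b))\,\mathbb I[i(a)\le i(b)]\big].$$
Let $\mathcal B$ be the event that $i(a)<\infty$ and $\|a-b\|>h_{i(a)}$. Suppose that $i(a)\le i(b)$, that $\mathcal B$ fails, and that $a$ lies in neither a chosen shell nor the leftover set. Then $b\in C_{i(a)}$, and $1-K(a,b)\le\log(1/\tau)/T^2\le\tau$. Therefore $\Lambda(2\tau)\le6\tau+2\Pr[\mathcal B]$. Since $10\tau=\Gamma\le2\tau+\Lambda(2\tau)$, we conclude that $\Pr[\mathcal B]\ge\tau$.

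**Counting errors.** Each $C_i$ lies in a ball of radius $3r_i$. By the volume bound for covering numbers, it can be partitioned into at most $(1+12T)^p$ Borel pieces of diameter at most $h_i$. An error occurs if $\mathcal B$ holds and $f(y)$ lies in the same piece as $a$. Since $f(y)\sim\nu$ is independent of $(a,b)$, summing over the pieces $A$ gives
$$\mathrm{Err}(f)\ge\sum_A\Pr[\mathcal B,\,a\in A]\,\nu(A)\ge\sum_A\Pr[\mathcal B,\,a\in A]^2\ge\frac{\tau\Pr[\mathcal B]^2}{(1+12T)^p}.$$
Because $\tau\le1/10$, we have $1+12T\le13/\tau^2$. Thus $\mathrm{Err}(f)\ge\tau^{2p+3}/13^p\ge(\Gamma/40)^{2p+3}$. ∎

## E Analysis for Section 5

**Proof of Proposition 5.** After a linear change of coordinates, $\Sigma_W=\mathrm{Id}$ and $\Sigma_B=\mathrm{diag}(s_1,\dots,s_d)$. Then $J=\mathrm{Id}$, and every feature map is regular.

For the lower bounds in (a) and (b), replace the law of $\theta_i$ by the uniform law on $(-\sqrt{s_i},\sqrt{s_i})$ for each $i\le2\wedge d$. The original law of $\theta$ dominates $2/(\pi e)$ times the new one. So it suffices to bound $\mathcal V(f)$ from below under the new law.

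The operator of $\mathcal E_J$ is now a sum of one-dimensional Neumann and Ornstein–Uhlenbeck operators. Its eigenvalues are
$$\sum_{i\le2\wedge d}\frac{\pi^2n_i^2}{4s_i}+\sum_{i=3}^d\frac{n_i}{s_i},\qquad n_i\in\{0,1,2,\dots\}.$$
If $d\le2$, then $N_J(\lambda)$ grows at most linearly. The integral in (2) diverges, which proves (a).

If $d\ge3$ and $\lambda<1/s_3$, then $N_J(\lambda)\le(1+\sqrt{\lambda s_1})(1+\sqrt{\lambda s_2})$. This is at most $4\sqrt{s_1/s_2}$ for $\lambda\le1/s_2$, and at most $4\lambda\sqrt{s_1s_2}$ for larger $\lambda$. Hence
$$\int_0^\infty\frac{d\lambda}{N_J(\lambda)}\ge\frac{1+\log(s_2/s_3)}{4\sqrt{s_1s_2}},$$
and (2) gives the lower bound in (b).

For the upper bound, return to the Gaussian law and take $f(x)=(x_1,x_2,x_3)$. With independent standard normal variables $Z_i$,
$$\mathcal V(f)=\frac32\,\mathbb E\frac1{\sum_{i\le3}s_iZ_i^2}=\frac32\int_0^\infty\prod_{i\le3}(1+2us_i)^{-1/2}du.$$
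Split the integral at $1/s_2$ and $1/s_3$. On the $j$th of the three intervals, bound the integrand by $\prod_{i\le j}(us_i)^{-1/2}$. This gives
$$\mathcal V(f)\le\frac32\cdot\frac{4+\log(s_2/s_3)}{\sqrt{s_1s_2}}.$$

In (c), the Gaussian Poincaré inequality gives $\gamma=1/s$, so the lower bound follows from (3). The identity map has $\mathcal V=\frac d{2s}\mathbb E[1/\chi_d^2]=\frac d{2s(d-2)}$. ∎

**Proof of Proposition 6.** Two classes assign opposite values to a given attribute with probability $1/8$, independently across attributes. Their supports therefore intersect with probability $(7/8)^d$. If all source supports are disjoint, map the $i$th support to the $i$th standard basis vector. A union bound proves (a).

The parities $\chi_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis of $L^2(\bar P)$, and
$$\mathbb E[\mu_{\chi_S}(P)\mu_{\chi_{S'}}(P)]=2^{-|S|}\,\mathbb I[S=S'].$$
So $L$ has eigenvalues $1-2^{-|S|}$, and $N(\lambda)=1$ for $\lambda<1/2$. By (1), $\Gamma\ge1/4$. Propositions 1 and 4 give (b) and the lower bound in (c).

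For the upper bound in (c), let $f$ keep the first $p$ attributes. An error occurs exactly when $\sum_{i\le p}x_i(x_i'-y_i)\le0$. The summands are independent, lie in $[-2,2]$ and have mean $1/2$. By Hoeffding's inequality, $\mathrm{Err}(f)\le e^{-p/32}$. ∎
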